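# HOW MUCH DOES OFFLINE VALUE SELECTION COST?

Claude

*Autonomous unpublished manuscript*

## Abstract

An early Bellman iterate can be more accurate than the converged solution, but identifying it from the same data has a cost. The available oracle inequality for iid transitions has leading constant above one and a remainder of at least eight times the leading risk of convergence. We determine the optimal first-order cost up to a universal constant. For $m$ smooth candidates it is $1/n$ times the sum of the $\lceil\log m\rceil$ largest eigenvalues of the endpoint's asymptotic covariance. Under the earlier assumptions, an average of the candidates attains this cost with leading constant one, relative to the candidate with the smallest realized loss. Candidate sensitivities enter only at order $n^{-2}\log n$. The method replaces the trace in the usual covariance penalty by a trimmed trace. Some change is necessary, since the untrimmed selector can lose to convergence by an arbitrarily large factor. A matching lower bound holds for every spectrum, with ordinary checkpoints and unknown transitions. For contractive problems with $d$ well-covered features, the guarantee applies once $n$ exceeds $d$ by horizon and logarithmic factors.

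## 1 Introduction

Fitted policy evaluation produces a path of value estimates. The path ends at the least-squares temporal-difference solution, which we call the endpoint. Earlier checkpoints are biased but may be much less variable. *How close can a learner come to the best checkpoint when one dataset must both fit and compare them?*

Anonymous (2026) studies this question for fixed linear features. That paper constructs a same-data risk score and proves an oracle inequality for its minimizer. It also identifies what the inequality lacks. The remainder contains the entire endpoint variance, multiplied by at least eight, so it cannot show that selection improves on convergence. The accompanying lower bound covers only a known scalar operator.

The entire variance is more than one should have to pay. A choice among $m$ candidates carries about $\log m$ bits, so it should be able to overfit only about that many noise directions. The difficulty is that the candidates are themselves nonlinear functions of the noise, and may be far more variable than the endpoint. Our approach rests on one observation: **a covariance penalty predicts shared noise reliably only where many directions contribute, so its extreme eigenvalues should be discarded.**

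**Contributions.** We first show that the earlier selector can have arbitrarily larger risk than the endpoint (Proposition 1). A better analysis of that rule therefore cannot give the optimal bound.

Second, we construct an aggregate with leading constant one and a remainder governed by the top $\log m$ endpoint eigenvalues (Theorem 4). The bound holds in expectation and with high probability, and its first-order term contains no derivative or conditioning constant beyond those eigenvalues. A companion rule returns a single candidate with leading constant $1+\eta$.

Third, we prove that the first-order remainder is optimal for every spectrum (Theorem 5). We also give a dimension-explicit bound that competes with all checkpoints at once (Corollary 6).

## 2 What is known about same-data selection?

### 2.1 Moments, candidates, and loss

Let $\phi,\phi'\in\mathbb R^d$ be current and next features, $r$ the reward, and $\gamma\in(0,1)$ the discount. We observe $n\ge2$ bounded iid copies $Z_i$ of $(\phi\phi^\top,\gamma\phi\phi'^\top,\phi r)$, or iid blocks of such triples. Write $\mu=\mathbb EZ_i$, $X_i=Z_i-\mu$, and $\Gamma=\operatorname{Cov}(Z_i)$. Bars denote sample means, and $\widehat\Gamma$ is the unbiased sample covariance. For $z=(A,F,g)$, the checkpoint and endpoint maps are

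$$f_K(z)=\sum_{j<K}(A^{-1}F)^jA^{-1}g,\qquad h(z)=f_\infty(z)=(A-F)^{-1}g .$$

The target is $v=h(\mu)$. A *bank* is a fixed family of $m\ge2$ maps $f_K$. It may include other smooth estimators, such as ridge solutions. For a known $M\succeq0$, put $\|x\|_M^2=x^\top Mx$, $\widehat f_K=f_K(\bar Z)$, and $\ell_K=\|\widehat f_K-v\|_M^2$.

The endpoint covariance in this metric is

$$\Sigma=M^{1/2}Dh(\mu)\,\Gamma\,Dh(\mu)^\top M^{1/2}.$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, padded with zeros, and set

$$\mathcal V=\operatorname{tr}\Sigma,\qquad \Lambda_q=\lambda_1+\dots+\lambda_q\le\min\{\mathcal V,\,q\lambda_1\}.$$

The leading endpoint risk is $\mathcal V/n$. Throughout, $C$ denotes a universal constant that may change between occurrences.

**Assumption 1 (Local regularity).** Fix any norm $|\cdot|$ on the moment space and a radius $r_0>0$. The endpoint and all candidate maps are $C^3$ on a neighborhood of the ball $|z-\mu|\le r_0$. On that ball their $j$th derivatives have multilinear norm at most $L_j$ from $|\cdot|$ to $\|\cdot\|_M$, for $j=1,2,3$. For some $B_1>0$ and $B_2\ge0$, each such map $f$ satisfies, almost surely,

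$$\|Df(\mu)X_i\|_M\le B_1,\qquad \|D^2f(\mu)(X_i,X_i)\|_M\le B_2 .$$

Let $\mathcal E=\{|\bar X|\le r_0\}$. For statements in expectation we use the guard of Anonymous (2026). It returns zero when an empirical conditioning test fails, and otherwise projects the estimate onto the Euclidean ball of radius $T$. As in that paper, we assume that on the ball of Assumption 1 the test passes and all maps have norm at most $T$. The guard then leaves every convex combination of candidates unchanged on $\mathcal E$. Off $\mathcal E$ the loss is at most $4m_0T^2$, where $m_0=\|M\|_{\rm op}$. Tildes denote guarded quantities.

The hypotheses of that paper's Theorem 4 imply Assumption 1. They use the Euclidean norm and $|X_i|\le R$, so one can take $B_1=L_1R$ and $B_2=L_2R^2$. We call this the *Euclidean case*. Bounded differences then gives

$$\mathbb P(\mathcal E^c)\le t_n:=\exp\!\Big[-\tfrac n2\big(r_0/R-n^{-1/2}\big)_+^2\Big].$$

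### 2.2 The endpoint-scale baseline

Define

$$\widehat\beta=\frac{D^2h(\bar Z):\widehat\Gamma}{2n},\qquad t=h(\bar Z)-\widehat\beta,\qquad V_K=\frac{Df_K(\bar Z)\,\widehat\Gamma\,Dh(\bar Z)^\top}{n},$$

where the colon contracts the Hessian with the covariance. The earlier selector minimizes

$$\|\widehat f_K-t\|_M^2+2\operatorname{tr}(MV_K).\tag{1}$$

Theorem 4 of Anonymous (2026) bounds its guarded risk by

$$(1+\eta)\min_K\mathbb E\widetilde\ell_K+\frac{(2+\eta)^2}{\eta}\frac{\mathcal V}{n}+(4+2\eta)\frac{L_1\sqrt{\mathcal V\operatorname{tr}\Gamma}}{n}+O(n^{-3/2}),\tag{2}$$

with a factor $\sqrt{m_0}$ absorbed into $L_1$. We improve each of these four terms.

## 3 Why the full trace is not enough

### 3.1 One sampled state already defeats the score

The third term of (2) depends on the sensitivity of the candidates. Some such dependence is unavoidable for rule (1).

**Proposition 1 (Unbounded loss relative to convergence).** *For each $0<\sigma\le1/4$ there is a realizable problem with $d=1$, bank $\{1,\infty\}$, and $n\mathbb E\widetilde\ell_\infty\to\mathcal V=\sigma^2$, in which the guarded minimizer of (1) has risk $R_n$ satisfying $\liminf nR_n\ge0.08\,\sigma^{3/2}$.*

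*Proof.* Take $\gamma=1/2$ and $M=1$. The sampled state has feature one. It moves to a state with feature $Y$, a fair sign, and pays $1-(1/2-\sigma)Y$. That next state pays $Y$ and terminates. Then $v=1$ and

$$\widehat f_1=1-(1/2-\sigma)\bar Y,\qquad h(\bar Z)=1+\frac{\sigma\bar Y}{1-\bar Y/2}.$$

The guard acts with exponentially small probability, so $n\mathbb E\widetilde\ell_\infty\to\sigma^2$.

In probability, $nV_1\to-\sigma(1/2-\sigma)$ and $nV_\infty\to\sigma^2$, while $\widehat\beta=O_P(1/n)$. Hence $n$ times the score of checkpoint one minus that of the endpoint is $n\bar Y^2/4-\sigma+o_P(1)$. For a standard normal $G$, the central limit theorem and Fatou's lemma give

$$\liminf nR_n\ge(1/2-\sigma)^2\,\mathbb E\big[G^2\mathbf 1\{|G|<2\sqrt\sigma\}\big]\ge\tfrac1{16}\cdot0.24\cdot\tfrac{16}3\sigma^{3/2}.\qquad\square$$

The risk ratio grows at least as $\sigma^{-1/2}$. The penalty credits checkpoint one for its *average* covariance with the endpoint. With a single noise direction, the realized product can be far from that average.

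### 3.2 Trimming removes directions without locating them

For a symmetric $d\times d$ matrix $N$ with eigenvalues $\nu_1\ge\dots\ge\nu_d$, define the *trimmed trace*

$$\operatorname{tr}_pN=\sum_{i=p+1}^{d-p}\nu_i .$$

It is zero if $d\le2p$. Let $\|\cdot\|_{(p)}$ be the Ky Fan norm, the sum of the $p$ largest singular values.

**Lemma 2 (Trimming and compression).** *If $d>2p$, every orthogonal projection $Q$ of rank $d-p$ satisfies*

$$|\operatorname{tr}_pN-\operatorname{tr}(QNQ)|\le\|QNQ\|_{(p)} .$$

*Proof.* Let $\nu'_1\ge\dots\ge\nu'_{d-p}$ be the eigenvalues of $QNQ$ on the range of $Q$. Cauchy interlacing gives $\nu_{i+p}\le\nu'_i\le\nu_i$. Therefore

$$\sum_{i=p+1}^{d-p}\nu'_i\le\operatorname{tr}_pN\le\sum_{i=1}^{d-2p}\nu'_i .$$

Each outer sum omits exactly $p$ terms of $\operatorname{tr}(QNQ)$. $\square$

The lemma holds for all $Q$ simultaneously. Our analysis can thus remove the noisiest population directions, although the estimator never learns what they are.

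## 4 Comparing and combining value estimates

### 4.1 Pairwise scores

Fix an integer $q\ge\log m$, and write $\operatorname{sym}N=(N+N^\top)/2$. For each pair of candidates put

$$c_{Kj}=\operatorname{tr}_{6q}\operatorname{sym}\!\big(M^{1/2}(V_K-V_j)M^{1/2}\big),\qquad d_{Kj}=\|\widehat f_K-\widehat f_j\|_M^2,$$

$$S_{Kj}=\|\widehat f_K-t\|_M^2-\|\widehat f_j-t\|_M^2+2c_{Kj}.$$

Without trimming, $S_{Kj}$ would be a difference of two scores (1). With trimming it need not be such a difference, but $S_{Kj}=-S_{jK}$ still holds. For a probability vector $\pi$ on the bank, let

$$\Phi_j(\pi)=\sum_K\pi_K\big(S_{Kj}+\tfrac12d_{Kj}\big)-\tfrac12\sum_{K,K'}\pi_K\pi_{K'}d_{KK'} .$$

Our aggregate and, for $0<\eta\le1$, our selector are

$$\widehat\theta=\sum_K\widehat\pi_K\widehat f_K,\quad\widehat\pi\in\arg\min_\pi\max_j\Phi_j(\pi);\qquad \widehat K\in\arg\min_K\max_j\Big\{S_{Kj}-\frac\eta{12}d_{Kj}\Big\}.\tag{3}$$

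Ties are broken by a fixed measurable rule. The first problem is convex, as the next proof shows. Neither rule needs $\Sigma$ or the constants in Assumption 1.

The aggregate is a pairwise form of $Q$-aggregation (Rigollet, 2012; Dai et al., 2012). The following lemma extends the comparison in Proposition 3.2 of Bellec (2018) to antisymmetric penalties. Put

$$e_{Kj}=(t-v)^\top M(\widehat f_K-\widehat f_j)-c_{Kj},\qquad\text{so that}\qquad \ell_K-\ell_j=S_{Kj}+2e_{Kj}.$$

**Lemma 3 (Pairwise comparison).** *Suppose that $|e_{Kj}|\le\kappa d_{Kj}+W/\kappa$ for all $K,j$ and all $\kappa\in(0,1]$. Then*

$$\|\widehat\theta-v\|_M^2\le\min_K\ell_K+8W,\qquad \ell_{\widehat K}\le(1+\eta)\min_K\ell_K+\frac{144\,W}\eta .\tag{4}$$

*Proof.* We have

$$\tfrac12\sum_{K,K'}\pi_K\pi_{K'}d_{KK'}=\sum_K\pi_K\ell_K-\Big\|\sum_K\pi_K\widehat f_K-v\Big\|_M^2,$$

so each $\Phi_j$ is convex. Antisymmetry gives $\sum_j\pi_j\Phi_j(\pi)=0$ for every $\pi$. By the minimax theorem,

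$$\max_j\Phi_j(\widehat\pi)=\max_{\pi'}\min_\pi\sum_j\pi'_j\Phi_j(\pi)\le0 .$$

For every $j$, taking $\kappa=1/4$ now yields

$$\|\widehat\theta-v\|_M^2-\ell_j=\Phi_j(\widehat\pi)+\sum_K\widehat\pi_K\big(2e_{Kj}-\tfrac12d_{Kj}\big)\le8W .$$

For the selector take $\kappa=\eta/24$, and let $*$ minimize the loss. Then $S_{*j}-2\kappa d_{*j}\le2W/\kappa$ for all $j$, so the same bound holds with $\widehat K$ in place of $*$. Consequently

$$\ell_{\widehat K}-\ell_*\le4\kappa d_{\widehat K*}+4W/\kappa\le\tfrac\eta3(\ell_{\widehat K}+\ell_*)+96W/\eta .$$

Rearranging proves the claim. $\square$

### 4.2 A sharp result for ordinary iid data

Set $\varepsilon=(\mathbb E|\bar X|^{16q})^{1/(16q)}$ and

$$\rho_n=\frac{B_1^2q^2\log(3nd)+B_1B_2}{n^2}+(L_2^2+L_1L_3)\,\varepsilon^4 .$$

**Theorem 4 (Spectral oracle inequality).** *Under Assumption 1, both inequalities (4) hold on $\mathcal E$ for a random variable $W\ge0$ with*

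$$\mathbb EW\le C\Big(\frac{\Lambda_q}n+\rho_n\Big).$$

*For each $\delta\in[e^{-q},1)$, with probability at least $1-\delta$,*

$$W\le C\Big(\frac{\Lambda_q+\lambda_1\log(1/\delta)}n+\rho_n\Big).$$

*In particular, in the Euclidean case with $q=\lceil\log m\rceil$, the guarded aggregate satisfies*

$$\boxed{\ \mathbb E\|\widetilde\theta-v\|_M^2\le\mathbb E\min_K\widetilde\ell_K+\frac{C\Lambda_{\lceil\log m\rceil}}n+C\rho_n+4m_0T^2t_n,\ }\tag{5}$$

*where $\rho_n\le Cq^2\big[L_1^2R^2\log(3nd)+(L_2^2+L_1L_3)R^4\big]/n^2$. All statements remain true if $\widehat\beta$ is replaced by zero.*

*Proof idea.* For each pair, remove the top $q$ directions of endpoint noise and the top $5q$ directions of noise in $\widehat f_K-\widehat f_j$. Lemma 2 compares $c_{Kj}$ with the trace over the remaining directions. That trace cancels the diagonal terms of the shared noise, and decoupling bounds what is left. The resulting error still grows with the variability of the pair. A small-ball estimate shows that such variability forces the realized distance $d_{Kj}$ to be large enough to absorb the error. Appendices A and B give the full proof.

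**What changes relative to (2).** The leading constant is one, and the comparator may depend on the dataset. The trace $\mathcal V$ becomes $\Lambda_q$, the sensitivity term disappears, and $n^{-3/2}$ becomes $n^{-2}\log n$. The selector $\widehat K$ shares all of these gains except the leading constant.

For $\mathcal V>0$, the remainder in (5) divided by the endpoint risk is $C\Lambda_q/\mathcal V+o(1)$. With isotropic $\Sigma$ this is $O(\log m/d)$, whereas the corresponding ratio in (2) is at least eight. Thus (5) proves an improvement over convergence whenever the best candidate saves more than this fraction of the endpoint risk.

### 4.3 A matching lower bound for every spectrum

**Theorem 5 (Optimality with unknown transitions).** *Fix $m\ge3$, $\gamma\in(0,1)$, and $\lambda_1\ge\dots\ge\lambda_k>0$. For each $n\ge km+1$ there is a finite family of tabular problems with the following properties.*

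1. *The problems share their sampling distribution, evaluation matrix, and deterministic rewards in $[-1,1]$. Only their transitions differ.*
2. *In each problem the nonzero eigenvalues of $\Sigma$ are exactly $\lambda_1,\dots,\lambda_k$.*
3. *For the bank $\{1,\dots,m-1,\infty\}$, the Euclidean case and the guard conditions hold with constants independent of $n$. Moreover, $\min_K\mathbb E\widetilde\ell_K$ is exponentially small in $n$, uniformly over the family.*
4. *Every estimator has risk at least $\Lambda_{\lceil\log m\rceil}/(64n)$ in some member of the family.*

Hence no function of the spectrum and the bank size can replace $\Lambda_{\lceil\log m\rceil}$ in (5) while being smaller by more than a universal factor. This remains so if any fixed leading constant is allowed. Appendix C gives the construction.

### 4.4 All checkpoints in growing dimension

The freedom to choose the norm matters when $d$ is large. If $\mathbb E\phi\phi^\top=I$, the Euclidean case has $R^2\ge\mathbb E\|\phi\phi^\top-I\|_F^2\ge d^2-d$ and $r_0<1$. Then $t_n=1$ for all $n\le d^2-d$. Operator norms avoid this restriction.

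**Corollary 6 (Near-linear sample size).** *Let $H=(1-\gamma)^{-1}$ and $A=\mathbb E\phi\phi^\top\succ0$. Suppose that $M\preceq A$, $\mathbb E\phi'\phi'^\top\preceq A$, and, almost surely,*

$$|r|\le1,\qquad \phi^\top A^{-1}\phi,\ \phi'^\top A^{-1}\phi'\le d_*,\qquad |\phi^\top f_K(\mu)|,\ |\phi'^\top f_K(\mu)|\le H\quad\text{for all }K .$$

*Use the bank $\{0,1,\dots,\lceil4H\log n\rceil,\infty\}$ with $q=\lceil\log(m/\delta)\rceil$, where $0<\delta<1/2$. Put $\iota=q+\log(3nd)$. If $n\ge CH^2d_*\iota$, then with probability at least $1-2\delta$,*

$$\|\widehat\theta-v\|_M^2\le\inf_{0\le K\le\infty}\ell_K+\frac{C\lambda_1q}n+\frac{CH^6d_*^2\iota^3}{n^2}.$$

The second-moment condition holds under stationary on-policy sampling. The prediction bound holds when the population iterates are the true $K$-step returns. Suppose $H$ is fixed, $\lambda_1\asymp1$, and $d_*\asymp\mathcal V\asymp d$. The whole remainder is then $o(\mathcal V/n)$ as soon as $d\gg q$ and $n\gg d\iota^3$.

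## 5 Relation to prior work and scope

**Offline value selection.** The setting, guard, corrected endpoint, and matrices $V_K$ come from Anonymous (2026), whose oracle inequality we strengthen. Liu et al. (2025) and van der Laan et al. (2026) compare fitted value functions by Bellman tournaments on held-out transitions. Their candidates can be arbitrary, whereas ours are smooth but use the whole sample. The quadratic slack in our selector resembles the critic penalty of van der Laan et al. (2026).

**Risk estimation and aggregation.** Covariance penalties descend from Mallows (1973) and Stein (1981). Dalalyan & Salmon (2012) prove sharp inequalities for affine estimators. The closest sharp result is Theorem 2.1 of Bellec (2018). For estimators $A_jy+b_j$ in isotropic Gaussian noise of known variance $\sigma^2$, its expected remainder is

$$60\,\sigma^2\log m\cdot\max\Big\{1,\max_{j,k}\tfrac14\|A_j-A_k\|_{\rm op}^2\Big\}.$$

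That paper also treats noise with iid sub-Gaussian coordinates, and Peng (2026) studies further aggregation regimes for affine estimators. Bellec & Zhang (2021) and Barnhard (2026) allow nonlinear candidates in Gaussian noise of known covariance. Rothenhäusler (2020) selects among asymptotically linear estimators by estimated error relative to a baseline estimator.

Theorem 4 allows a nonlinear target and an unknown, possibly singular covariance, and its first-order term has no analogue of Bellec's operator-norm factor. We know of no earlier use of a trimmed covariance penalty, nor of matching bounds in terms of $\Lambda_{\lceil\log m\rceil}$. The proof uses standard devices: interlacing, decoupling by random subsets (de la Peña & Giné, 1999), Fourier bounds on small-ball probabilities (Esseen, 1968), and Assouad's method (Tsybakov, 2009).

**Limitations and conclusion.** The universal constants are large, the trimming level is chosen for the proof, and we report no experiments. We do not claim that $\rho_n$ or its horizon dependence is optimal. The lower bound is a worst case among problems with a given spectrum, and particular banks can be cheaper. Features are fixed and observations are independent. Without realizability, $v$ is a projected fixed point. Within this setting, the first-order cost of same-data selection is determined by the top $\log m$ endpoint eigenvalues, and it can be attained with or without curvature correction.

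## References

Anonymous. When does curvature help offline value selection? Submission to ICLR 2027, 2026.

H. Barnhard. Assumption-lean shrinkage and model averaging for spatial parameters. arXiv:2606.12324, 2026.

P. C. Bellec. Optimal bounds for aggregation of affine estimators. *Annals of Statistics*, 46(1), 2018.

P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49(4), 2021.

D. Dai, P. Rigollet, and T. Zhang. Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics*, 40(3), 2012.

A. Dalalyan and J. Salmon. Sharp oracle inequalities for aggregation of affine estimators. *Annals of Statistics*, 40(4), 2012.

V. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

C. G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 9, 1968.

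E. Giné, R. Latała, and J. Zinn. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 2000.

P. Liu, L. Zhao, S. Agarwal, J. Liu, A. Huang, P. Amortila, and N. Jiang. Model selection for off-policy evaluation: New algorithms and experimental protocol. *NeurIPS*, 2025.

C. L. Mallows. Some comments on $C_p$. *Technometrics*, 15(4), 1973.

J. Peng. Optimal rates for aggregation of affine estimators. arXiv:2609.07166, 2026.

P. Rigollet. Kullback–Leibler aggregation and misspecified generalized linear models. *Annals of Statistics*, 40(2), 2012.

D. Rothenhäusler. Model selection for estimation of causal parameters. arXiv:2008.12892, 2020.

C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9(6), 1981.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

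A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

L. van der Laan, V. Syrgkanis, and N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748, 2026.

## A Moment and small-ball bounds

For a random scalar or vector, write $\|y\|_{L^p}=(\mathbb E\|y\|^p)^{1/p}$. For $I\subseteq\{1,\dots,n\}$, write $\bar w_I=n^{-1}\sum_{i\in I}w_i$.

Let $w_i\in\mathbb R^d$ be iid and centered, with $\|w_i\|\le\beta$ and covariance $\Omega$. We use two published inequalities, valid for all $p\ge1$ and fixed $I$:

$$\|\bar w_I\|_{L^p}\le C\Big(\sqrt{\frac{\operatorname{tr}\Omega+p\|\Omega\|_{\rm op}}n}+\frac{\beta p}n\Big),\tag{6}$$

$$\Big\|\,\big\|\textstyle\sum_iw_iw_i^\top\big\|_{\rm op}\Big\|_{L^p}\le C\big(n\|\Omega\|_{\rm op}+\beta^2(p+\log d)\big).\tag{7}$$

The first is the moment form of Talagrand's inequality (Giné et al., 2000, Proposition 3.1), applied to unit linear functionals. The second is the integrated matrix Chernoff bound (Tropp, 2012, Theorem 1.1).

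**Lemma 7 (A variable difference is rarely small).** *Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $\Omega$, let $k=5q\le d$, and put $\psi_0^2=n^{-1}\sum_i\min(s_i,s_k)$. If $\tau\ge\beta q\sqrt{\log(3n)}/n>0$, then for every $b\in\mathbb R^d$,*

$$\Big\|\frac{\psi_0}{\|b+\bar w\|+\tau}\Big\|_{L^{4q}}\le180 .$$

*Proof.* Assume $\psi_0>0$ and fix $x\ge30\tau$. Let $g\sim N(0,kx^{-2}I)$, and let $\chi(g)=\mathbb E_we^{\mathrm i\langle g,w_1\rangle/n}$. The Gaussian characteristic function and Markov's inequality give

$$\mathbb P(\|b+\bar w\|\le x)\le e^{k/2}\,\mathbb Ee^{-k\|b+\bar w\|^2/(2x^2)}\le e^{k/2}\,\mathbb E_g|\chi(g)|^n .$$

Put $y=\langle g,w_1-w_2\rangle/n$ and $\Theta(g)=n\,\mathbb E_w[y^2\mathbf 1\{|y|>1\}]$. We have $|\chi(g)|^2=\mathbb E_w\cos y$ and $1-\cos y\ge\frac13y^2\mathbf 1\{|y|\le1\}$. Hence

$$|\chi(g)|^n\le\exp\Big(-\frac{g^\top\Omega g}{3n}+\frac{\Theta(g)}6\Big).$$

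Given $w_1,w_2$, the variable $y$ is centered Gaussian with variance

$$\nu^2\le\frac{4k\beta^2}{n^2x^2}\le\frac1{45q\log(3n)} .$$

By Cauchy–Schwarz, $\mathbb E_g[y^2\mathbf 1\{|y|>1\}]\le3\nu^2e^{-1/(4\nu^2)}\le(3n)^{-11q}$. Thus $\mathbb P(\Theta>1)\le(3n)^{-2k}$.

The numbers $\min(s_i,s_k)/n$ lie in $[0,\psi_0^2/k]$ and sum to $\psi_0^2$. Concavity of the logarithm therefore gives

$$\mathbb E_ge^{-g^\top\Omega g/(3n)}=\prod_i\Big(1+\frac{2ks_i}{3nx^2}\Big)^{-1/2}\le\Big(1+\frac{2\psi_0^2}{3x^2}\Big)^{-k/2}.$$

Splitting according to whether $\Theta\le1$, and using $|\chi|\le1$ otherwise, we obtain

$$\mathbb P(\|b+\bar w\|\le x)\le(3x/\psi_0)^k+n^{-k}\le(4x/\psi_0)^k .$$

The last step uses $\psi_0\le\beta$ and $x\ge\beta/n$.

The ratio in the lemma can exceed $u$ only if both $\tau$ and $\|b+\bar w\|$ are below $\psi_0/u$. Taking $x=30\psi_0/u$ bounds this probability by $(120/u)^{5q}$. Integrating the tail bounds the $4q$th moment by $5\cdot120^{4q}$. $\square$

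## B Spectral oracle inequality: full proof

We construct $W$ satisfying the hypothesis of Lemma 3 on $\mathcal E$. Multiplying all maps by $M^{1/2}$ reduces the problem to $M=I$. The event $\mathcal E$ is used only for pathwise Taylor bounds. All moments below are unconditional.

### B.1 Empirical covariances in a general norm

Let $\xi_i$ be independent fair signs, and define

$$X^\xi=n^{-1}\sum_i\xi_iX_i,\qquad \zeta^2=|\bar X|^2+\mathbb E_\xi|X^\xi|^2 .$$

Symmetrization and Jensen's inequality give $\|\zeta\|_{L^{16q}}\le3\varepsilon$.

For a linear map $\mathcal L$ from moments to $\mathbb R^d$, let $\mathcal L^\sharp$ be the $d\times n$ matrix with columns $\mathcal L(X_i-\bar X)/\sqrt{n(n-1)}$. The vector $X^*=X^\xi-\bar\xi\bar X$ satisfies

$$\frac{\widehat\Gamma}n=\frac n{n-1}\mathbb E_\xi[X^*\otimes X^*],\qquad \mathbb E_\xi|X^*|^2\le2\zeta^2 .$$

Consequently

$$\|\mathcal L^\sharp\|_F\le2\|\mathcal L\|\zeta,\qquad\text{and}\qquad\|\widehat\beta\|\le2L_2\zeta^2\ \text{ on }\mathcal E .\tag{8}$$

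Put $J=Dh(\mu)$, $\widehat J=Dh(\bar Z)$, and $a_i=JX_i$. On $\mathcal E$, with or without $\widehat\beta$,

$$\|t-v-\bar a\|\le3L_2\zeta^2 .\tag{9}$$

This is the only property of $t$ that we use.

Let $\alpha^2=\Lambda_q/n+\rho_n$. In what follows, $U$ denotes any nonnegative variable with $\|U\|_{L^{4q}}\le C\alpha$, and $U'$ any with $\|U'\|_{L^q}\le C\alpha^2$. Their values may change between occurrences. A product of two variables of type $U$ is of type $U'$. Note that $\|L_2\zeta^2\|_{L^{8q}}\le9\alpha$.

### B.2 Directions removed for one pair

Assume $d>12q$; the other case is treated in B.5. Fix $K,j$, let $\Delta=f_K-f_j$, and write

$$\widehat\Delta=\Delta(\bar Z),\quad b=\Delta(\mu),\quad G=D\Delta(\mu),\quad\widehat G=D\Delta(\bar Z),\quad N=D^2\Delta(\mu).$$

Put $w_i=GX_i$ and $\Delta^\circ=b+\bar w$. Then $\|w_i\|\le2B_1$, and $\|\widehat\Delta-\Delta^\circ\|\le L_2\zeta^2$ on $\mathcal E$. Define $\Omega$ and $\psi_0$ from these $w_i$ as in Lemma 7, and set

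$$\tau=2B_1q\sqrt{\log(3nd)}/n\le2\alpha,\qquad\psi=\psi_0+\tau .$$

Let $P_0$ project onto $q$ leading eigenvectors of $\Sigma$. It is the same for all pairs. Choose a rank-$5q$ projection $P_1$, orthogonal to $P_0$, so that the range of $P_0+P_1$ contains $5q$ leading eigenvectors of $\Omega$. Put $Q=I-P_0-P_1$. Then

$$\|(I-P_0)\Sigma(I-P_0)\|_{\rm op}\le\frac{\Lambda_q}q,\qquad \operatorname{tr}(P_1\Sigma)\le5\Lambda_q,\qquad \operatorname{tr}(Q\Omega Q)+5q\|Q\Omega Q\|_{\rm op}\le n\psi_0^2 .$$

For every fixed unit vector $u$ and set $I$, the following bounds hold in $L^{8q}$:

$$\|P_1\bar a\|,\quad|\langle Q\bar a_I,u\rangle|,\quad\sqrt q\,\|QJ^\sharp\|_{\rm op}\quad\text{have norm at most }C\alpha;\tag{10}$$

$$\|Q\bar w_I\|,\quad\|QG^\sharp\|_F\quad\text{have norm at most }C\psi .\tag{11}$$

The three bounds on means follow from (6). For $J^\sharp$, use $\|QJ^\sharp\|_{\rm op}^2\le2n^{-2}\|\sum_iQa_ia_i^\top Q\|_{\rm op}$ and (7). For $G^\sharp$, use $\|QG^\sharp\|_F^2\le2\mathbb E_\xi\|n^{-1}\sum_i\xi_iQw_i\|^2$, Jensen's inequality, and (6).

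If a vector $y$ depends only on observations outside $I$, conditioning on them and applying (10) gives

$$\|\langle Q\bar a_I,y\rangle\|_{L^p}\le C\alpha\|y\|_{L^p},\qquad1\le p\le8q .\tag{12}$$

Now let $c^\circ=\operatorname{tr}(Q\widehat G^\sharp J^{\sharp\top})$ and decompose

$$e_{Kj}=\langle t-v-Q\bar a,\widehat\Delta\rangle+(c^\circ-c_{Kj})+\big(\langle Q\bar a,\widehat\Delta\rangle-c^\circ\big).\tag{13}$$

By (9) and (10), the first term has absolute value at most $(\|P_0\bar a\|+U)\|\widehat\Delta\|$.

### B.3 The trimmed penalty

We have $V_K-V_j=\widehat G^\sharp\widehat J^{\sharp\top}$. Its compression by $Q$ is $C_1+C_2$, where

$$C_1=Q\widehat G^\sharp J^{\sharp\top}Q,\qquad C_2=Q\widehat G^\sharp(\widehat J-J)^{\sharp\top}Q,\qquad \operatorname{tr}C_1=c^\circ .$$

Taking the symmetric part does not increase a Ky Fan norm. Also, $\|\cdot\|_{(6q)}$ is at most both the nuclear norm $\|\cdot\|_*$ and $\sqrt{6q}\,\|\cdot\|_F$. On $\mathcal E$ we have $\|\widehat J-J\|\le L_2\zeta$ and $\|\widehat G-G\|\le2L_2\zeta$. Lemma 2 and (8) therefore give

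$$|c^\circ-c_{Kj}|\le\sqrt{6q}\,\|C_1\|_F+2\|C_2\|_*\le\big(\|QG^\sharp\|_F+4L_2\zeta^2\big)\big(\sqrt{6q}\,\|QJ^\sharp\|_{\rm op}+4L_2\zeta^2\big).$$

By (10), (11), and Hölder's inequality, this is at most $U\psi+U'$.

### B.4 Cancellation of shared noise

On $\mathcal E$, Taylor's theorem gives

$$\widehat\Delta=b+\bar w+\tfrac12N(\bar X,\bar X)+R_3,\qquad\widehat G=G+N(\bar X,\cdot)+R_2,$$

with $\|R_3\|\le L_3\zeta^3/3$ and $\|R_2\|\le L_3\zeta^2$. We split the last term of (13) by degree. Below, $\mathbb E_I$ averages over a uniformly random subset $I$, independent of the data.

**Constant part.** For a fixed unit vector $u$ parallel to $Qb$,

$$|\langle Q\bar a,b\rangle|=|\langle Q\bar a,u\rangle|\,\|Qb\|\le|\langle Q\bar a,u\rangle|\big(\|\Delta^\circ\|+\|Q\bar w\|\big)\le U(\|\Delta^\circ\|+\psi).$$

**Linear part.** The sample covariance removes the diagonal exactly:

$$\langle Q\bar a,\bar w\rangle-\operatorname{tr}(QG^\sharp J^{\sharp\top})=\frac1{n(n-1)}\sum_{i\ne l}\langle Qa_i,w_l\rangle=\frac{4n}{n-1}\mathbb E_I\langle Q\bar a_I,Q\bar w_{I^c}\rangle .$$

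By Minkowski's inequality, (11), and (12), its $L^{4q}$ norm is at most $C\alpha\psi$. Its absolute value is thus of the form $U\psi$.

**Quadratic part.** Define

$$T_1=\langle Q\bar a,N(\bar X,\bar X)\rangle,\quad T_2=\frac1{n^2}\sum_i\langle Qa_i,N(\bar X,X_i)\rangle,\quad T_3=\frac1{n^3}\sum_i\langle Qa_i,N(X_i,X_i)\rangle,$$

$$T_0=\frac1{2n^3}\sum_i\sum_{l\ne i}\sum_{l'\ne i}\langle Qa_i,N(X_l,X_{l'})\rangle=\tfrac12T_1-T_2+\tfrac12T_3 .$$

The quadratic contribution is

$$\tfrac12T_1-\frac{nT_2-T_1}{n-1}=T_0-\tfrac12T_3+\frac{T_1-T_2}{n-1}.$$

Assumption 1 gives $|T_3|\le2B_1B_2/n^2$ and $|T_1|\le2B_1L_2\zeta^2$. Since $n^{-2}\sum_i\|N(\bar X,X_i)\|^2=\mathbb E_\xi\|N(\bar X,X^\xi)\|^2$, Cauchy–Schwarz also gives $|T_2|\le2B_1L_2\zeta^2$. Because $B_1/n\le\alpha$, the last two terms are bounded by a variable $U'$.

For $T_0$ we use the identity

$$T_0=4\,\mathbb E_I\langle Q\bar a_I,y_I\rangle,\qquad y_I=N(\bar X_{I^c},\bar X_{I^c})-\frac1{2n^2}\sum_{l\notin I}N(X_l,X_l).$$

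To check it, compare coefficients after removing the factor $n^{-3}$. Three distinct indices receive weight $4\cdot\frac18=\frac12$. Indices $l=l'\ne i$ receive weight $4\cdot\frac14\cdot\frac12=\frac12$.

Jensen's inequality gives $\|\,|\bar X_{I^c}|\,\|_{L^{2q}}\le\varepsilon$. The sum $n^{-2}\sum_{l\notin I}N(X_l,X_l)$ is the sign average of $N(x,x)$ at $x=n^{-1}\sum_{l\notin I}\xi_lX_l$. By Jensen's inequality again, its norm is at most $2L_2\zeta^2$. Hence $\|y_I\|_{L^q}\le CL_2\varepsilon^2\le C\alpha$, and (12) shows that $|T_0|$ is of type $U'$.

**Taylor remainders.** By (8),

$$|\langle Q\bar a,R_3\rangle|+|\operatorname{tr}(QR_2^\sharp J^{\sharp\top})|\le5L_1L_3\zeta^4,$$

which is of type $U'$.

### B.5 Absorbing the pair's variability

Collecting the bounds on (13), we have on $\mathcal E$

$$|e_{Kj}|\le\|P_0\bar a\|\,\|\widehat\Delta\|+U\big(\|\widehat\Delta\|+\|\Delta^\circ\|+\psi\big)+U' .$$

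Let $Y=\psi/(\|\Delta^\circ\|+\tau)$. Lemma 7 gives $\|Y\|_{L^{4q}}\le181$, and on $\mathcal E$

$$\|\Delta^\circ\|+\psi\le(1+Y)\big(\|\widehat\Delta\|+L_2\zeta^2+\tau\big).$$

By Hölder's inequality, $U_*=(2+Y)U$ has $L^{2q}$ norm at most $C\alpha$. Therefore

$$W_{Kj}=U_*^2+U_*(L_2\zeta^2+\tau)+U'\qquad\text{satisfies}\qquad\|W_{Kj}\|_{L^q}\le C\alpha^2 .$$

Since $d_{Kj}=\|\widehat\Delta\|^2$, Young's inequality gives, for all $\kappa\in(0,1]$,

$$|e_{Kj}|\le\kappa d_{Kj}+\big(\|P_0\bar a\|^2+W_{Kj}\big)/\kappa .\tag{14}$$

If $d\le12q$, then $c_{Kj}=0$, and (9) gives (14) directly with $P_0=I$ and $W_{Kj}=9L_2^2\zeta^4$. In both cases $\operatorname{tr}(P_0\Sigma)\le12\Lambda_q$.

*Proof of Theorem 4.* Take $W=\|P_0\bar a\|^2+\max_{K,j}W_{Kj}$ and apply Lemma 3. Since $q\ge\log m$, the maximum has $L^q$ norm at most $m^{2/q}C\alpha^2\le e^2C\alpha^2$. Applying (6) to $P_0\bar a$ gives

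$$\|W\|_{L^p}\le C\Big(\frac{\Lambda_q+p\lambda_1}n+\rho_n\Big),\qquad1\le p\le q .$$

The choice $p=1$ bounds the mean, because $\lambda_1\le\Lambda_q$. Markov's inequality with $p=\max\{1,\log(1/\delta)\}$ bounds the tail.

The guard is inactive on $\mathcal E$, and the complement contributes at most $4m_0T^2\mathbb P(\mathcal E^c)$. This proves (5). In the Euclidean case, bounded differences gives $\varepsilon\le CR\sqrt{q/n}$. Together with $B_1B_2\le L_1^2R^2+L_2^2R^4$, this gives the stated bound on $\rho_n$. $\square$

## C Checkpoints that trace out a hypercube

*Proof of Theorem 5.* Use states $(i,l)$ for $1\le i\le k$ and $0\le l\le m-1$, together with a state $\star$. Sample these $d=km+1$ states uniformly, with indicator features. For $l<m-1$, state $(i,l)$ moves to $(i,l+1)$. State $(i,m-1)$ moves to $\star$ with probability $p_i$ and otherwise terminates. State $\star$ pays one and terminates.

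Put $s=\min\{k,\lfloor\log_2(m-1)\rfloor\}$ and $x=\frac18\sqrt{d/n}\le\frac18$. The family is indexed by $\omega\in\{\pm1\}^s$, with

$$p_i(\omega)=\tfrac12+\omega_ix,\qquad\omega_i:=1\text{ for }i>s .$$

List all sign vectors as $\omega^{(1)},\dots,\omega^{(m-1)}$, allowing repeats. Set

$$y_{i,0}=y_{i,m}=0,\qquad y_{i,K}=\gamma^mp_i(\omega^{(K)})\quad(1\le K<m).$$

Give $(i,l)$ the reward $\gamma^{-l}(y_{i,l+1}-y_{i,l})$. These rewards lie in $[-1,1]$ and do not depend on the true $\omega$. Let $M$ be diagonal, with weight

$$M_i=\frac{\lambda_i}{d\,\gamma^{2m}(1/4-x^2)}$$

at $(i,0)$ and zero elsewhere. This gives the first property.

The discounted rewards along a chain telescope, so $v(i,0)=\gamma^mp_i$. When every state is observed, the endpoint at $(i,0)$ is $\gamma^m$ times the empirical transition frequency. Its influence function is

$$\gamma^md\,\mathbf 1\{\text{current state}=(i,m-1)\}\,\big(\mathbf 1\{\text{next state}=\star\}-p_i\big).$$

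These functions are uncorrelated across $i$ and have variance $d\gamma^{2m}(1/4-x^2)$. This proves the second property.

Throughout the family, $A=I/d$ and $\sigma_{\min}(A-F)\ge(1-\gamma)d^{-3/2}$, while the observations and $M$ are bounded uniformly in $n$. The guard and all regularity constants can therefore be fixed independently of $n$ and $\omega$. On $\mathcal E$ every state is observed, and $\widehat f_K(i,0)=y_{i,K}$ for $1\le K<m$. A checkpoint with $\omega^{(K)}=\omega$ then has zero loss. Its guarded risk is at most $4m_0T^2t_n$, which proves the third property.

Two sign vectors differing in one coordinate give data laws with Kullback–Leibler divergence

$$\frac nd\,2x\log\frac{1+2x}{1-2x}\le\frac{16nx^2}d=\frac14 .$$

By Pinsker's inequality their total variation distance is at most $1/2$. Their targets in that coordinate differ by $2a$, where $a=\gamma^mx$. Since $(z-a)^2+(z+a)^2\ge2a^2$ for all $z$, any estimator's squared error there, averaged over the two laws, is at least $a^2/2$. The risk averaged over the cube is thus at least

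$$\sum_{i\le s}\frac{M_i\gamma^{2m}x^2}2\ge\frac{\Lambda_s}{32n}.$$

Either $s=k$, or $m\le2^{s+1}$ and hence $\lceil\log m\rceil\le2s$. In both cases $\Lambda_{\lceil\log m\rceil}\le2\Lambda_s$. $\square$

## D Constants for contractive evaluation

*Proof of Corollary 6.* Losses and the penalties $c_{Kj}$ are unchanged by an invertible change of feature coordinates, with $M$ transformed accordingly. We may therefore assume $A=I$ and $M\preceq I$. Cauchy–Schwarz gives $\|F\|_{\rm op}\le\gamma$ and $\|g\|\le1$ at the population moments. Also $d_*\ge d$. Use the norm

$$|(A,F,g)|=\max\{\|A\|_{\rm op},\|F\|_{\rm op},\|g\|\}.$$

On the complex ball of radius $1/(4H)$ about $\mu$,

$$\|A^{-1}F\|_{\rm op}\le\frac{\gamma+1/(4H)}{1-1/(4H)}\le1-\frac1{2H},\qquad\|A^{-1}g\|\le\frac53 .$$

All checkpoints and the endpoint are analytic there and bounded by $4H$. With $r_0=1/(8H)$, Cauchy's estimates give $L_j\le CH^{j+1}$ for $j\le3$.

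Each component of $X_i$ has operator norm at most $2d_*$ and matrix variance at most $d_*$. The rectangular matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives

$$\mathbb P(|\bar X|>u)\le6d\exp\Big(-\frac{nu^2}{2d_*+4d_*u/3}\Big).$$

Under the sample-size condition, integration yields $\varepsilon\le C\sqrt{d_*\iota/n}\le r_0/e$. Hence $\mathbb P(\mathcal E^c)\le e^{-16q}\le\delta$.

Write $x_K=f_K(\mu)$ and $X_i=(X_A,X_F,X_g)$. Let $u_K$ and $y_K$ be the first and second derivatives of $f_K$ at $\mu$ along $X_i$. Differentiating the normal equations gives $u_0=y_0=0$ and

$$u_{K+1}=Fu_K+\phi\,(r+\gamma\phi'^\top x_K-\phi^\top x_{K+1}),\qquad y_{K+1}=Fy_K+2X_Fu_K-2X_Au_{K+1}.$$

The endpoint derivatives satisfy the corresponding fixed-point equations. Summing geometric series shows that we may take $B_1=3H^2\sqrt{d_*}$ and $B_2=8Hd_*B_1$. It follows that $\rho_n\le CH^6d_*^2\iota^3/n^2$.

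Theorem 4, with $\Lambda_q+\lambda_1\log(1/\delta)\le2q\lambda_1$, now proves the bound relative to the finite bank. On $\mathcal E$, each omitted checkpoint satisfies

$$\|\widehat f_K-h(\bar Z)\|\le4He^{-K/(2H)}\le4H/n^2 .$$

Its loss differs from $\ell_\infty$ by at most $64H^2/n^2$, which the last term of the bound absorbs. $\square$
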